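\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[mathscr]{eucal}

\newcommand{\br}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\nb}{\mathscr{N}}
\renewcommand{\kappa}{\varkappa}

\newtheorem{define}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{On Fences and Tightest Trackable Loops\\ for Circumnavigation of Compact Group Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dubins robot has to circumnavigate a planar set of objects at a distance $d_0$, but the equidistant curve may be untrackable. Chernov and Matveev replaced this curve by a fence, which is swept out by a rolling disc of radius $R$. They proved that the fence is a regular Jordan loop for finitely many piecewise analytic objects that have an outer perimeter, and for generic $d_0$ and $R$. We prove this for all $d_0,R>0$ and every compact set whose points can be chained through gaps shorter than $2\sqrt{d_0^2+2d_0R}$. This threshold is sharp. For a turning radius $R\le d_0$ and gaps shorter than $2d_0$, we also show that each component of the safe zone that holds an $R$-disc contains a unique tightest trackable loop. No safe trajectory in that component that is defined for all times, even a self-intersecting one, passes between this loop and the objects. For $R<d_0$, we determine exactly when this loop is a fence. An arbitrary compact set splits into finitely many clusters to which these results apply.
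\end{abstract}

\section{Introduction}
Patrolling a border, inspecting a structure and bypassing an obstacle all require a mobile robot to move around objects at a prescribed distance $d_0$; see, e.g., \cite{MTS,HMS}. The ideal route is the equidistant curve. Even for smooth objects, this curve may have kinks and sharp bends, which a robot with a limited turning rate cannot follow. A trackable substitute is then needed, and it should stay as close to the objects as possible.

Chernov and Matveev \cite{CM} proposed such a substitute. They take a connected family of $R$-discs that avoid the $d_0$-neighborhood of the objects, and call the boundary of its union a fence. Their main result \cite[Prop.~III.2]{CM} states that fences are regular Jordan loops of bounded curvature, that they are nested as $R$ varies, and that they confine every secure trajectory, i.e., every trajectory accompanied by a freely moving disc. It assumes finitely many pointwise or piecewise analytic objects and an outer perimeter, and it excludes a finite set of ``bizarre'' distances.

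Much is known about equidistant curves of general sets. At regular values of the distance function, its superlevel sets have positive reach \cite{Fu}. If the generalized gradient of this function is bounded away from zero, double offsets are smooth with explicit curvature bounds \cite{CCLT}. For a Jordan domain without necks of radius $\rho$, the inner parallel set at distance $\rho$ has reach at least $\rho$ \cite{LNS}; see also \cite{LS}. Without any condition on the distance, Jordan curves inside equidistant sets were found in \cite{VW,LRT,PV}.

Optimal curves of bounded curvature have been studied in computational geometry. Convex polygons are treated in \cite{BCDRY,ACMV}. The work closest to our second result is that of Abrahamsen and Thorup \cite{AT}. For a simply connected region bounded by finitely many segments and circular arcs, they compute the maximum subset of bounded convex curvature, the competitors being bounded by weakly simple closed curves. They note that for an offset region with a large enough offset, its boundary obeys a two-sided curvature bound, and that the double offset need not be optimal. Their proof rests on a version of the Pestov--Ionin theorem \cite{PI}, which was extended further in \cite{AAT}.

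These regularity and optimality results need finitely many simple boundary pieces, or the absence of critical points or necks. The present paper needs neither. We first extend the fence theorem of \cite{CM} to all radii and all compact sets whose gaps are below a sharp threshold. Next, for a turning radius $R\le d_0$, we replace secure trajectories by all safe ones, and construct the loop that is best among them for each cluster of objects. We do not address the design of a controller.

Section~\ref{sec.prob} sets up the problem, and Section~\ref{sec.res} states the results. Section~\ref{sec.pre} collects the tools used in both main proofs. The proofs occupy Sections~\ref{sec.fence}--\ref{sec.last}.

We use the following notation and terminology:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm in $\br^2$;
\item $B(c,s)$ and $\ov B(c,s)$ are the open and closed discs, and an $R$-disc is a closed disc of radius $R$;
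\item $\nb^t(E):=\{x:\dist(x,E)\le t\}$;
\item a \emph{projection} of $x$ onto a closed set $E$ is a point of $E$ nearest to $x$;
\item $E$ has \emph{reach} at least $r$ if every $x$ with $\dist(x,E)<r$ has only one projection;
\item $N_E(c)$, for $c\in E$, is the set of unit vectors $n$ such that $\spr{n}{q-c}\le o(\|q-c\|)$ as $q\to c$, $q\in E$;
\item ``component'' means ``connected component''.
\end{itemize}

\section{Problem of the best trackable approximation}\label{sec.prob}
The position $x$ and heading $\theta$ of the robot obey the Dubins model \cite{Dub}:
\[
\dot x=v(\cos\theta,\sin\theta),\qquad |\dot\theta|\le\ov\omega .
\]
By a \emph{path} we mean a unit-speed curve $\gamma$ whose tangent $\tau=\gamma'$ is Lipschitz. Its left unit normal $n$ is defined everywhere, and its signed curvature $\kappa$ is defined almost everywhere by $\tau'=\kappa n$. An \emph{$R$-path} is a path with $|\kappa|\le1/R$. So the robot's trajectories are the $R_{\min}$-paths, where $R_{\min}=v/\ov\omega$.

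\begin{define}
A \emph{loop} is a periodic path. It is an \emph{$(R_-,R_+)$-loop} if $-1/R_-\le\kappa\le1/R_+$ almost everywhere, and a \emph{Jordan loop} if it has no multiple points.
\end{define}

The objects form a nonempty compact set $D$, and we put $\delta(x):=\dist(x,D)$. An unbounded object with a bounded boundary, such as an enclosing wall, is represented by this boundary. A set or a path is \emph{safe} if $\delta\ge d_0$ on it. Following \cite{CM}, a trajectory is \emph{$R$-secure} if the robot always lies in a continuously moving $R$-disc contained in $\{\delta>d_0\}$. The centers of such discs form the open set
\[
Q(R):=\{c:\delta(c)>d_0+R\}.
\]

\begin{define}
The \emph{fence} and the \emph{patch} of a component $U$ of $Q(R)$ are
\[
\mathscr F(U):=\{c+Rn:\ c\in\partial U,\ n\in N_{\ov U}(c)\},\qquad P(U):=\nb^R(\ov U).
\]
\end{define}

Two questions arise. The first is when the fence is a trackable Jordan loop bounding its patch. The second is what the best route is if the robot is only required to be safe. Security is a sensible precaution in an unknown scene, but it forbids narrow passages that the robot can in fact traverse.

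\section{Assumptions and main results}\label{sec.res}
Our assumptions on $D$ involve one number.

\begin{define}
The \emph{half-gap} $a=a(D)$ is the infimum of those $a'>0$ for which any two points of $D$ are joined by a finite chain of points of $D$ with steps of length at most $2a'$.
\end{define}

For a connected set, $a=0$. For a finite set, $2a$ is the length of the longest edge of a minimum spanning tree.

\begin{theorem}\label{th.fence}
Let $D$ be compact, let $d_0,R>0$, and suppose that $a<\rho:=d_0+R$. Then every component $U$ of $Q(R)$ has the following properties.
\begin{enumerate}[\bf(i)]
\item $\partial U$ is a rectifiable Jordan curve, and $\ov U$ has reach at least $\sqrt{\rho^2-a^2}$.
\item $\mathscr F(U)$ is traced by a safe $(R,d_0)$-loop. If
\begin{equation}\label{gap}
a^2<d_0^2+2d_0R,
\end{equation}
this is a Jordan loop, and it is the boundary both of $P(U)$ and of the union of the $R$-discs centered in $U$.
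\item Every $R$-secure trajectory whose disc is initially centered in $U$ stays in $P(U)$.
\item If $0<R_*\le R$ and \eqref{gap} holds with $R_*$ in place of $R$, then $P(U)$ lies in the patch of exactly one component of $Q(R_*)$.
\item If $D$ is subanalytic, then $\partial U$ and $\mathscr F(U)$ are finite unions of points and open analytic arcs.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec.fence}. The Jordan property in (i) is close to results of \cite{VW,LRT,PV}; the main new points are the reach bound and (ii). Item (v) covers piecewise analytic objects at all distances, bizarre or not. It makes no claim of analyticity at the junction points.

The second theorem drops the requirement of security. For the robot, it is applied with $R=R_{\min}$. The inequality $R_{\min}<d_0$ is a standing assumption in \cite{CM}.

\begin{theorem}\label{th.tight}
Let $D$ be compact, $a<d_0$ and $0<R\le d_0$. Let $K$ be a component of $\{\delta\ge d_0\}$, and let $X:=\{c\in K:\delta(c)\ge d_0+R\}$ be the set of the centers of the $R$-discs in $K$.

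If $X=\emptyset$, then $K$ contains no $R$-path of infinite length. If $X\ne\emptyset$, there is a unique closed set $V\subset K$ with connected complement for which the following two statements hold.
\begin{enumerate}[\bf(i)]
\item $\partial V$ is traced by an $(R,d_0)$-loop $\mathscr T$.
\item $V$ contains every $R$-path $\gamma:\br\to K$.
\end{enumerate}
This set and this loop have the following further properties.
\begin{enumerate}[\bf(i)]\setcounter{enumi}{2}
\item $V$ is connected and contains every $R$-disc in $K$. For every $R$-path $\gamma:[0,\infty)\to K$, we have $\dist(\gamma(s),V)\to0$ as $s\to\infty$; if $\gamma(0)\in V$, then $\gamma$ never leaves $V$.
\item $\mathscr T$ is a uniform limit of Jordan loops. Whenever it passes a point $c$ with left normal $n$, either $c+d_0n\in D$ or the loop is locally a circular arc of curvature $-1/R$.
\item If $R<d_0$, every multiple point of $\mathscr T$ is the midpoint of two points of $D$ that are $2d_0$ apart.
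\item Let $R<d_0$. If $X$ is connected, then $V=\nb^R(X)$. For a component $U$ of $Q(R)$, we have $V=P(U)$ if and only if $X=\ov U$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec.tight}. We call $\mathscr T$ the \emph{tight loop}. By (ii), it minimizes the distance to every point of $D$ simultaneously among all $R$-paths $\br\to K$. It also contains every point of the equidistant curve that any such path visits. The segment in (v) is a bridge in the terminology of \cite{CM}. So if $R<d_0$ and $d_0$ is not bizarre, $\mathscr T$ is a Jordan loop.

The tight loop need not be a fence. For example, let $D$ be a major arc of a circle of radius greater than $d_0+R$, with ends $2b$ apart, where $R<d_0<b<d_0+R$. The whole equidistant curve is then trackable, so it is the tight loop. No fence passes through the opening of the arc.

The hypotheses on $a$ do not restrict the scenes that can be handled. For $\rho>0$, call two points of $D$ equivalent if they are joined by a chain in $D$ with steps shorter than $2\rho$. The equivalence classes are the \emph{$\rho$-clusters}.

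\begin{prop}\label{pr.red}
\begin{enumerate}[\bf(i)]
\item A compact set $D$ has finitely many $\rho$-clusters, and each is compact with half-gap less than $\rho$. The fences of the $(d_0+R)$-clusters are safe with respect to the whole of $D$. If $R\le d_0$, so are the tight loops of the $d_0$-clusters.
\item Suppose, as in \cite{CM}, that there are finitely many pointwise or piecewise analytic objects, and that the boundary of their $d_0$-neighborhood contains a Jordan curve $\mathscr P$, one side $\mathscr R$ of which is free of objects. Let $D'$ be the union of the boundaries of the objects at distance $d_0$ from $\mathscr P$. Then $a(D')\le d_0$, and every component of $\{c\in\mathscr R:\dist(c,\mathscr P)>R\}$ is a component of the set $Q(R)$ built for $D'$.
\end{enumerate}
\end{prop}

A trajectory that is safe or secure for $D$ is so for each cluster. Hence, by (i), both theorems apply to any compact set, one cluster at a time. By (ii), condition \eqref{gap} holds for every $R>0$ in the setting of \cite{CM}.

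\begin{prop}\label{pr.sharp}
For every $a\in(0,d_0+R)$, there is a set with half-gap $a$ for which the reach bound in Theorem~\ref{th.fence} is attained, and whose fence is not a Jordan curve if \eqref{gap} fails. If $R>d_0$ and $D$ is a point, no set $V\subset K$ is bounded by an $R$-path and satisfies (ii) in Theorem~\ref{th.tight}.
\end{prop}

Both propositions are proved in Section~\ref{sec.last}.

\section{Geometric preliminaries}\label{sec.pre}
We freely use two elementary facts. First, if $c$ is a projection of $x\notin E$ onto $E$, then $c$ is the only projection of each point of $[c,x)$, and $(x-c)/\|x-c\|\in N_E(c)$. Second, $N_E(c)$ is the intersection of the unit circle with a closed convex cone. So it is connected unless it consists of two opposite vectors.

The first lemma is classical; cf.\ \cite{Dub,ACMV}.

\begin{lemma}\label{l.path}
Let $\gamma$ be an $R$-path.
\begin{enumerate}[\bf i)]
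\item If $\|n\|=1$ and $\spr{\gamma'(0)}{n}\le0$, then $\gamma(s)\notin B(\gamma(0)+Rn,R)$ for $0\le s\le\pi R$.
\item For any point $o$, the function $\|\gamma(s)-o\|$ has no interior local maximum with a value less than $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $h:=\frac12(\|\gamma-o\|^2-R^2)$, we have almost everywhere
\[
h''=1+\spr{\gamma-o}{\gamma''}\ge1-\|\gamma-o\|/R\ge-h/R^2 .
\]
By the first inequality, $h$ is strictly convex where $\|\gamma-o\|<R$, which gives ii). For $o=\gamma(0)+Rn$, we have $h(0)=0$ and $h'(0)\ge0$. So for $0\le s\le\pi R$,
\[
h(s)=Rh'(0)\sin\frac sR+R\int_0^s\sin\frac{s-u}{R}\,\Big[h''(u)+\frac{h(u)}{R^2}\Big]du\ge0. \qedhere
\]
\end{proof}

\begin{lemma}\label{l.arc}
Let $A$ be a circular arc of radius $\sigma\le\rho$, shorter than a half-circle, with ends $p\ne q$. Suppose that $\|z-p\|\ge\rho$, $\|z-q\|\ge\rho$ and $\dist(z,A)<\rho$. Then $z$ lies strictly on the same side of the line $pq$ as $A$.
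\end{lemma}
\begin{proof}
Let $o$ be the center of $A$. The distance from $z$ to $A$ is not attained at an end, so $z\ne o$ and $z$ lies in the angle $poq$. If the claim fails, $z$ lies in the triangle $poq$. The altitude from $o$ cuts it into two right triangles, whose hypotenuses $[p,o]$ and $[q,o]$ have length $\sigma$. Hence $z$ is at a distance less than $\sigma$ from $p$ or from $q$, a contradiction.
\end{proof}

\begin{define}
Let $0<r\le\rho$. A closed set $E$ is \emph{$(\rho,r)$-linked} if any $p,q\in E$ with $0<\|p-q\|<2r$ are joined in $E$ by a $\rho$-path of length at most $\pi\rho$.
\end{define}

\begin{lemma}\label{l.par}
Let $E$ be $(\rho,r)$-linked. Suppose that $E$ and its complement are nonempty and connected, and that $\partial E$ is bounded. Let $0<t<r$ and $\Gamma_t:=\{x:\dist(x,E)=t\}$.
\begin{enumerate}[\bf i)]
\item $E$ has reach at least $r$. For $c\in E$ and $n\in N_E(c)$, the only projection of $c+tn$ is $c$, and
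\begin{equation}\label{normal}
E\cap B(c,2r)\cap B(c+\rho n,\rho)=\emptyset .
\end{equation}
\item $\Gamma_t$ bounds $\nb^t(E)$. When oriented with this set on the right, it is a Jordan $(t,\rho-t)$-loop, and its left normal at $c+tn$ is $n$. The projection is a Lipschitz map of $\Gamma_t$ onto $\partial E$.
\item If $\ov B(y,t)\subset\nb^t(E)$, then $y\in E$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf i)} Any path $\gamma$ in $E$ that starts at $c$ has $\spr{\gamma'(0)}{n}\le0$. So \eqref{normal} follows from i) in Lemma~\ref{l.path}. The disc $B(c+rn,r)$ lies in both discs in \eqref{normal}, and therefore misses $E$. Hence $c$ is the only projection of $c+tn$. Every point at a distance $t$ from $E$ has this form, and $t\in(0,r)$ is arbitrary.

{\bf ii)} We use \cite[Thm.~4.8]{Fed}: if $E$ has reach at least $r$, then on $\{0<\dist(\cdot,E)<r\}$ the projection $x\mapsto c(x)$ is locally Lipschitz, and $\dist(\cdot,E)$ is of class $C^1$ with gradient $(x-c(x))/\|x-c(x)\|$. It follows that the compact set $\Gamma_t$ bounds $\nb^t(E)$ and consists of finitely many disjoint Jordan loops, with the stated normal.

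The set $\{\dist(\cdot,E)<t\}$ is connected because $E$ is. For $t<t'<r$, move each point $c+sn$ with $0<s<t'$ to $c+t'n$, and fix the other points outside $E$. This maps the complement of $E$ continuously onto $\{\dist(\cdot,E)\ge t'\}$. So these nested sets are connected, and so is their union $\{\dist(\cdot,E)>t\}$. Since $k$ disjoint Jordan curves cut the plane into $k+1$ parts, $\Gamma_t$ is a single loop.

Let $x=c+tn\in\Gamma_t$. The disc $B(c,t)$ misses $\Gamma_t$ and touches it at $x$ from the right. Points of $\Gamma_t$ near $x$ have their projections in $B(c,2r)$. By \eqref{normal}, such points lie outside $B(c+\rho n,\rho-t)$, which touches $\Gamma_t$ at $x$ from the left. Thus $-1/t\le\kappa\le1/(\rho-t)$ wherever $\kappa$ exists.

Finally, let $c\in\partial E$, and let $y_k\notin E$ tend to $c$. The projections of $y_k$ tend to $c$, and by i) they are projections of points of $\Gamma_t$. By compactness, so is $c$.

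{\bf iii)} Otherwise $y=c+sn$ with $n\in N_E(c)$ and $0<s\le t$. For $t<t'<\min\{r,s+t\}$, the point $c+t'n$ lies in $\ov B(y,t)$ but is at distance $t'$ from $E$.
\end{proof}

We shall also shift loops along their normals. Let $\gamma$ be a loop, and let $s\in\br$ be such that $1-s\kappa$ is bounded below by a positive constant. The curve $\gamma+sn$ has velocity $(1-s\kappa)\tau$. So after a bi-Lipschitz change of the parameter, it is a loop with the same $\tau$ and $n$, and with curvature
\begin{equation}\label{shift}
\frac{\kappa}{1-s\kappa}.
\end{equation}
This expression increases with $\kappa$.

\section{Proof of Theorem~\ref{th.fence}}\label{sec.fence}
In the next three lemmas, $\rho>a$ is arbitrary, and
\[
r:=\sqrt{\rho^2-a^2},\qquad \lambda(u):=2\rho\arcsin\frac{u}{2\rho}.
\]
Thus $\lambda(u)$ is the length of the minor arc of radius $\rho$ over a chord of length $u$, and $u\le\lambda(u)\le\pi u/2$.

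\begin{lemma}\label{l.mid}
Let $K$ be a component of $\{\delta\ge\rho\}$, and let $p,q\in K$ satisfy $0<\|p-q\|<2r$. Then there is $m\in K$ such that
\[
\lambda(\|m-p\|)=\lambda(\|m-q\|)\le\tfrac12\lambda(\|p-q\|).
\]
\end{lemma}
\begin{proof}
Choose coordinates in which $p=(-s,0)$ and $q=(s,0)$, where $0<s<r$. Let $A^+$ and $A^-$ be the upper and lower minor arcs of radius $\rho$ with ends $p,q$, and let $m^\pm$ be their midpoints. Every point of $[m^-,m^+]$ satisfies the required relations. Suppose that this segment misses $K$. We shall extend it to a closed curve that misses $K$ and separates $p$ from $q$.

Follow $A^+$ from $m^+$ towards $p$ up to the first point of $K$. Some earlier point $y^+$ has $\delta(y^+)<\rho$, since otherwise the whole traversed arc would lie in the component $K$. Let $z^+$ be a projection of $y^+$ onto $D$. By Lemma~\ref{l.arc}, $z^+$ lies in the open upper half-plane. So the arc from $m^+$ to $y^+$, followed by the segment $[y^+,z^+]$, misses both $K$ and $[p,q]$. In the same way, we join $m^-$ to a point $z^-\in D$ within the open lower half-plane.

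Since $s<r$, we can pick $a'$ with $a<a'<\sqrt{\rho^2-s^2}$. Join $z^+$ to $z^-$ by a broken line with vertices in $D$ and links of length at most $2a'$. It misses $K$, because $\delta\le a'$ on it. Suppose that a link contains a point $x\in[p,q]$, and assume without loss of generality that $\|x-p\|\le s$. The ends of this link lie outside $B(p,\rho)$, so the link contains a chord of this disc through $x$. The length of that chord is at least $2\sqrt{\rho^2-s^2}>2a'$, which is impossible.

We have built a closed curve that misses $K$ and meets $[p,q]$ exactly once, transversally. Its winding numbers about $p$ and $q$ therefore differ. This contradicts the connectedness of $K$.
\end{proof}

The next proof uses the midpoint iteration from \cite{BLW}. A related result on curves of centers of discs is \cite[Thm.~1.8]{LNS}.

\begin{lemma}\label{l.geo}
Let $K$ be a component of $\{\delta\ge\rho\}$. Any distinct $p,q\in K$ are joined in $K$ by a $\rho$-path. If $\|p-q\|<2r$, this path can be chosen of length at most $\lambda(\|p-q\|)$.
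\end{lemma}
\begin{proof}
Suppose first that $\|p-q\|<2r$, and put $\ell:=\lambda(\|p-q\|)$. Applying Lemma~\ref{l.mid} repeatedly, we assign a point $x_u\in K$ to every dyadic $u\in[0,1]$, with $x_0=p$ and $x_1=q$, so that
\[
\lambda\big(\|x_{(j+1)2^{-k}}-x_{j2^{-k}}\|\big)\le2^{-k}\ell .
\]
The map $u\mapsto x_u$ is $\ell$-Lipschitz. Hence it extends to a curve in the closed set $K$ of length at most $\ell$.

Since $K$ is connected, it follows that any two of its points are joined in $K$ by a rectifiable curve. By the Arzel\`a--Ascoli theorem, they are joined by a shortest one, $\gamma$, which we parametrize by arc length. It remains to show that $\gamma$ is a $\rho$-path.

Subarcs of $\gamma$ are also shortest. So for $0<h<r$, the first paragraph gives $2h\le\lambda(\|\gamma(s+h)-\gamma(s-h)\|)$, whence
\begin{equation}\label{chord}
\|\gamma(s+h)-\gamma(s-h)\|^2\ge4\rho^2\sin^2\frac h\rho\ge4h^2-\frac{4h^4}{3\rho^2}.
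\end{equation}
As $\|\gamma(s\pm h)-\gamma(s)\|\le h$, the parallelogram law yields
\[
\|\gamma(s+h)+\gamma(s-h)-2\gamma(s)\|^2\le\frac{4h^4}{3\rho^2}.
\]
Thus the distributional second derivative of $\gamma$ is bounded, and $\gamma'=(\cos\theta,\sin\theta)$ with a Lipschitz function $\theta$. Where $\theta'(s)$ exists, the left-hand side of \eqref{chord} equals
\[
\iint_{[s-h,s+h]^2}\cos[\theta(u)-\theta(w)]\,du\,dw=4h^2-\tfrac43\theta'(s)^2h^4+o(h^4).
\]
Comparison with \eqref{chord} gives $|\theta'(s)|\le1/\rho$.
\end{proof}

\begin{lemma}\label{l.open}
If $U$ is a component of $\{\delta>\rho\}$, then $E=\ov U$ satisfies the hypotheses of Lemma~\ref{l.par}.
\end{lemma}
\begin{proof}
Let $p,q\in U$ and $0<\|p-q\|<2r$. These points are joined by a curve in $U$, and $\delta\ge\rho'$ on this curve for some $\rho'>\rho$. The component of $\{\delta\ge\rho'\}$ that contains them lies in $U$. Lemma~\ref{l.geo}, applied with $\rho'$, joins them in $U$ by a $\rho$-path of length at most $\frac\pi2\|p-q\|\le\pi\rho$. By the Arzel\`a--Ascoli theorem, this property passes to $\ov U$. So $\ov U$ is $(\rho,r)$-linked. It is connected, and its boundary is bounded.

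The set $G:=\{\delta<\rho\}$ misses $\ov U$, and it is connected since $a<\rho$. Let $y\notin\ov U$, put $L:=\delta(y)$, and let $z$ be a projection of $y$ onto $D$. To prove that the complement of $\ov U$ is connected, it suffices to show that $[y,z]$ misses $\ov U$. This is clear if $L\le\rho$. Suppose that $L>\rho$ and the segment meets $\ov U$. Then $\dist(y,U)\le L-\rho$, so there is $u\in U$ with $\|u-y\|^2<L^2-\rho^2$. For $w\in D$ and $0\le\mu<1$,
\[
\|w-(1-\mu)u-\mu y\|^2=(1-\mu)\|w-u\|^2+\mu\|w-y\|^2-\mu(1-\mu)\|u-y\|^2>\rho^2 .
\]
Hence $\delta>\rho$ on $[u,y]$, and so $y\in U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.fence}]
Let $\rho=d_0+R$. We apply Lemma~\ref{l.par} to $E=\ov U$, with $0<t<\min\{r,R\}$.

{\bf(i)} The reach bound is part of that lemma. The projection $\Gamma_t\to\partial U$ is Lipschitz and onto, and its fiber over $c$ is $c+tN_{\ov U}(c)$. We claim that all fibers are connected.

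Otherwise $N_{\ov U}(c)=\{n,-n\}$ for some $c\in\partial U$. The segment $[c-tn,c+tn]$ and an arc of $\Gamma_t$ form a Jordan curve that meets $\ov U$ only at the point $c\notin U$. The connected set $U$ lies on one side of this curve. So near $c$, the set $\ov U$ lies in a half-plane whose edge is parallel to $n$. The outer normal of this half-plane belongs to $N_{\ov U}(c)$, a contradiction.

The image of a circle under a continuous map with connected fibers is a point or a Jordan curve \cite{Why}. Since $\partial U$ separates the plane, it is not a point.

{\bf(ii)} The fence is the shift of $\Gamma_t$ by $s=R-t$. The bounds $-1/t\le\kappa\le1/(\rho-t)$ give $1-s\kappa\ge d_0/(\rho-t)>0$, and \eqref{shift} turns them into the bounds $-1/R$ and $1/d_0$. The fence is safe because $\delta(c+Rn)\ge\delta(c)-R=d_0$. Condition \eqref{gap} means that $R<r$. In this case $\mathscr F(U)=\Gamma_R$ is a Jordan loop by Lemma~\ref{l.par}. It bounds both $P(U)$ and $\{\dist(\cdot,U)<R\}$, which is the union of the $R$-discs centered in $U$.

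{\bf(iii)} The center of the disc moves continuously in $Q(R)$, and so stays in $U$.

{\bf(iv)} Let $U_*$ be the component of $Q(R_*)$ that contains $U$. For $c\in U$, we have $\ov B(c,R-R_*)\subset U_*$, whence $\ov B(c,R)\subset P(U_*)$. Taking closures gives $P(U)\subset P(U_*)$. Suppose that $P(U)\subset P(U')$ for a component $U'$ of $Q(R_*)$, and let $c\in U$. By iii) in Lemma~\ref{l.par} with $t=R_*$, we get $c\in\ov{U'}$. Since $c\in U_*$, it follows that $U'=U_*$.

{\bf(v)} A compact subanalytic set is definable in the o-minimal structure $\br_{\rm an}$. In this structure, components of definable sets are definable, and every definable set is a finite union of analytic cells \cite{DM}. So $U$ is definable. Then $\partial U$ and $\mathscr F(U)$ are definable too, being given by first-order formulas in terms of $U$. They are rectifiable, so their cells are points and open arcs.
\end{proof}

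\section{Proof of Theorem~\ref{th.tight}}\label{sec.tight}
We adopt the hypotheses of the theorem and put $r:=\sqrt{d_0^2-a^2}$. The set $V$ is built by Perron's method, as in the theory of viscosity solutions \cite{Ish}. The relevant notion is the viscosity curvature bound used in \cite{LNS}, which we apply to arbitrary closed sets. The observation that one-sided curvature bounds survive unions also underlies \cite{AT}.

\begin{define}
A point $x$ of a closed set $S$ is an \emph{$R$-tip} of $S$ if, for some $o$ with $\|x-o\|<R$, it is a local maximizer of $\|\cdot-o\|$ on $S$. A closed set without $R$-tips is \emph{blunt}.
\end{define}

Let $V$ be the closure of the union of all blunt subsets of $K$. It may be empty.

\begin{lemma}\label{l.abs}
The set $V$ is blunt. Moreover, let $S\subset K$ be closed, and let every point of $S\setminus V$ be an interior point of an $R$-path lying in $S$. Then $S\subset V$.
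\end{lemma}
\begin{proof}
Suppose that $x$ is an $R$-tip of $V$, with the associated point $o$. Move $o$ slightly away from $x$ along the line through them, or in any direction if $o=x$. We still have $\|x-o\|<R$, and now $x$ is the only maximizer of $\|\cdot-o\|$ on $V\cap\ov B(x,\eta)$ for some $\eta>0$. By compactness, all points close enough to $x$ are farther from $o$ than every point of $V\cap\partial B(x,\eta)$. Some blunt set $S'\subset V$ contains such a point. Then the maximum of $\|\cdot-o\|$ on $S'\cap\ov B(x,\eta)$ is attained in the open disc $B(x,\eta)$ and is less than $R$. This gives an $R$-tip of $S'$, a contradiction.

An $R$-tip of $V\cup S$ cannot lie in $V$, since it would be an $R$-tip of $V$. It cannot lie in $S\setminus V$, by ii) in Lemma~\ref{l.path}. So $V\cup S$ is blunt, and hence contained in $V$.
\end{proof}

\begin{lemma}\label{l.cont}
The set $V$ contains
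\begin{enumerate}[\bf i)]
\item every closed disc in $K$ of radius at least $R$;
\item every $R$-path in $K$ with both ends in $V$;
\item every $R$-path $\gamma:\br\to K$, and every $R$-path $\gamma:[0,\infty)\to K$ with $\gamma(0)\in V$.
\end{enumerate}
If $V\ne\emptyset$, then $E=V$ satisfies the hypotheses of Lemma~\ref{l.par} with $\rho=d_0$.
\end{lemma}
\begin{proof}
Claims i) and ii) follow directly from Lemma~\ref{l.abs}. For iii), let $S$ be the closure of the path, and let $x=\lim\gamma(s_k)\in S\setminus V$. If the path is defined on $[0,\infty)$, then $\liminf s_k>0$, since $x\ne\gamma(0)$. In both cases, a subsequence of the paths $\gamma(s_k+\cdot)$ converges in $C^1$ on an interval around $0$. The limit is an $R$-path in $S$ through $x$, so Lemma~\ref{l.abs} applies.

Let $V\ne\emptyset$. Since $R\le d_0$, every $d_0$-path is an $R$-path. By ii) and Lemma~\ref{l.geo} with $\rho=d_0$, the set $V$ is connected and $(d_0,r)$-linked. By i), $\partial V$ and $K\setminus V$ lie in the bounded set $\{\delta<d_0+R\}$.

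The set $G:=\{\delta<d_0\}$ is connected and misses $V$. Suppose that the complement of $V$ has a component $W$ that misses $G$. Then $\ov W$ is connected and safe, and $\emptyset\ne\partial W\subset V$. So $\ov W\subset K$. Every point of $W$ is an interior point of a segment in $W$, and Lemma~\ref{l.abs} gives $\ov W\subset V$, which is absurd. Thus the complement of $V$ is connected.
\end{proof}

In the next two lemmas, $V\ne\emptyset$ and $\Gamma_t:=\{\dist(\cdot,V)=t\}$, where $0<t<r$. We study $\partial V$ through this Jordan loop, because $V$ itself may have parts of zero width.

\begin{lemma}\label{l.loop}
$\Gamma_t$ is an $(R+t,d_0-t)$-loop, and (i), (iv) and (v) of Theorem~\ref{th.tight} hold.
\end{lemma}
\begin{proof}
The upper curvature bound is in Lemma~\ref{l.par}. Suppose that $\kappa<-1/(R+t)$ at a point $x=c+tn\in\Gamma_t$ where the tangent is differentiable. Choose $\sigma$ with $\max\{t,1/|\kappa|\}<\sigma<R+t$, and put $o:=x-\sigma n$. By Taylor's formula, the part of $\nb^t(V)$ near $x$ lies in $\ov B(o,\sigma)$. For $q\in V$ near $c$, the point $q+t(q-o)/\|q-o\|$ is near $x$ and lies in $\nb^t(V)$. Hence
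\[
\|q-o\|\le\sigma-t=\|c-o\|<R .
\]
So $c$ is an $R$-tip of $V$, contrary to Lemma~\ref{l.abs}.

{\bf(i)} Let $\mathscr T$ be the shift of $\Gamma_t$ by $-t$. We have $1+t\kappa\ge R/(R+t)$, so \eqref{shift} shows that $\mathscr T$ is an $(R,d_0)$-loop. By ii) in Lemma~\ref{l.par}, it traces $\partial V$, and its left normal at a point $c$ belongs to $N_V(c)$.

{\bf(iv)} The Jordan loops $\Gamma_{t'}$ are the shifts of $\mathscr T$ by $t'$, and so converge to it uniformly as $t'\to0$.

Let $c=\mathscr T(s_0)$, let $n$ be the left normal at $s_0$, and suppose that $c+d_0n\notin D$. The loop is safe, so any $z\in D\cap\ov B(c,d_0)$ satisfies $\|z-c\|=d_0$ and $z-c\perp\tau(s_0)$. The only possible such point is therefore $c-d_0n$.

For $s<s'$ near $s_0$, let $A$ be the minor arc of radius $R$ from $\mathscr T(s)$ to $\mathscr T(s')$ that lies to the left of its chord. We claim that $A$ is safe if $s,s'$ are close enough to $s_0$. Otherwise there are such arcs $A_k$ shrinking to $c$, and points $z_k\in D$ with $\dist(z_k,A_k)<d_0$. By Lemma~\ref{l.arc}, $z_k$ lies to the left of the chord of $A_k$. A limit point $z$ of these points satisfies $z\in D\cap\ov B(c,d_0)$ and $\spr{z-c}{n}\ge0$, which is impossible.

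Thus $A\subset K$, and $A\subset V$ by ii) in Lemma~\ref{l.cont}. So the initial tangent of $A$ has a nonpositive inner product with $n(s)\in N_V(\mathscr T(s))$. If $\kappa(s)$ exists, the angle from $\tau(s)$ to this tangent equals
\[
\tfrac12\big[\kappa(s)+1/R\big](s'-s)+o(s'-s)\qquad\text{as } s'\to s+ .
\]
Hence $\kappa(s)\le-1/R$. Together with (i), this gives $\kappa=-1/R$ almost everywhere near $s_0$.

{\bf(v)} A multiple point $c$ is the projection of two points $c+tn\ne c+tn'$ of $\Gamma_t$. If $n'\ne-n$, then $N_V(c)$ contains the minor arc between $n$ and $n'$. Then $\Gamma_t$ contains an arc of curvature $-1/t$, contrary to the bound proved above. So $n'=-n$. If $c+d_0n\notin D$, then by (iv), $V$ contains an arc through $c$ of the circle $\partial B(c-Rn,R)$. Since $R<d_0$, this arc lies in $B(c-d_0n,d_0)$, except for $c$. This contradicts \eqref{normal} for the normal $-n$. Hence $c+d_0n\in D$, and likewise $c-d_0n\in D$.
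\end{proof}

The last lemma adapts the bisection argument of Pestov and Ionin \cite{PI}, as presented in \cite{ACMV}.

\begin{lemma}\label{l.pi}
Let $R<d_0$. Then $X\ne\emptyset$. If $X$ is connected, then $V=\nb^R(X)$.
\end{lemma}
\begin{proof}
Choose $t$ so small that $R':=R+t\le d_0-t$. Then $\Gamma:=\Gamma_t$ is a Jordan $R'$-path that bounds $M:=\nb^t(V)$. By iii) in Lemma~\ref{l.par} and i) in Lemma~\ref{l.cont},
\begin{equation}\label{cent}
X=\{y:\ov B(y,R')\subset M\}.
\end{equation}
In this proof, projections are taken onto $\Gamma$. A \emph{cut} is a broken line $\Lambda=[w,y]\cup[y,w']$, where $y\in M$, $\dist(y,\Gamma)<R'$, and $w\ne w'$ are projections of $y$. A cut misses $X$ by \eqref{cent}. It consists exactly of the points of $M$ that have $w$ or $w'$ as a projection. It splits $M$ into two closed parts $M_I$, one for each arc $I$ of $\Gamma$ between $w$ and $w'$. Since $w'\in B(w-R'n(w),R')$, both arcs are longer than $\pi R'$ by i) in Lemma~\ref{l.path}.

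For $w\in\Gamma$, let $\mu(w)$ be the supremum of those $\sigma\in[0,R']$ for which $B(w-\sigma n(w),\sigma)$ misses $\Gamma$. Put $y(w):=w-\mu(w)n(w)$. If $\mu(w)=R'$, then $y(w)\in X$. If $\mu(w)<R'$, then for $\mu(w)<\sigma<R'$ the above disc contains a point of $\Gamma$. By Lemma~\ref{l.path}, this point is more than $\pi R'$ away from $w$ along $\Gamma$ in both directions. Letting $\sigma\to\mu(w)$, we see that $\mu(w)>0$ and $y(w)$ has a second projection. So in this case $w$ is an end of a cut.

We claim that each part $M_I$ of each cut $\Lambda=[w,y]\cup[y,w']$ meets $X$. Let $w_1$ be the midpoint of $I$, and let $y_1:=y(w_1)$. The points of $[w_1,y_1)$ have $w_1$ as their only projection. So this segment misses $\Lambda$, and $y_1\in M_I$. If $y_1\in X$, we are done. Otherwise $y_1$ has a second projection $w_1'$, and there are two cases.
\begin{itemize}
\item If $y_1\in\Lambda$, then $y_1=y$, and we take $w_1':=w$.
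\item If $y_1\notin\Lambda$, then $w_1'\notin\{w,w'\}$. So $[y_1,w_1']$ misses $\Lambda$, and $w_1'\in I$.
\end{itemize}
In both cases we obtain a cut lying in $M_I$. One of its parts is $M_{I_1}\subset M_I$, where the arc $I_1\subset I$ is at most half as long as $I$. All such arcs are longer than $\pi R'$, so this step cannot be repeated forever. The claim follows.

If there is a cut, $X$ is therefore nonempty and disconnected. If there is none, then $y(w)\in X$ for all $w\in\Gamma$. In that case let $x\in V\setminus X$, and let $w$ be a projection of $x$. Then $x=w-\sigma n(w)$ with $t\le\sigma<R'$, so $\|x-y(w)\|\le R$. Thus $V\subset\nb^R(X)$. The reverse inclusion is i) in Lemma~\ref{l.cont}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.tight}]
We first note that $V\ne\emptyset$ if and only if $X\ne\emptyset$. One direction follows from $X\subset V$. For $R<d_0$, the other is Lemma~\ref{l.pi}. If $R=d_0$ and $V\ne\emptyset$, then $V$ has no $R_1$-tips for any $R_1<R$. Lemma~\ref{l.pi}, applied with $R_1\to R$, gives $\sup_K\delta\ge d_0+R$. As $K$ is closed and $\delta(x)\to\infty$ when $\|x\|\to\infty$, we get $X\ne\emptyset$.

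Let $\gamma:[0,\infty)\to K$ be an $R$-path, and suppose that $\gamma(s_k)\to x$ for some $s_k\to\infty$. A subsequence of the paths $\gamma(s_k+\cdot)$ converges locally in $C^1$ to an $R$-path $\br\to K$ through $x$. So $x\in V$ by Lemma~\ref{l.cont}. Since $K\setminus V$ is bounded, it follows that $V\ne\emptyset$ and $\dist(\gamma(s),V)\to0$. In particular, no such path exists if $X=\emptyset$.

Now let $X\ne\emptyset$. The previous paragraph and Lemmas~\ref{l.cont} and \ref{l.loop} give (i)--(v) and show that the complement of $V$ is connected.

To prove uniqueness, let $V'\subset K$ be another closed set with connected complement that satisfies (i) and (ii). Since $\mathscr T$ is an $R$-path, $\partial V\subset V'$. The complement of $V'$ is connected, misses $\partial V$, and contains the points of $D$, which lie outside $V$. So it misses $V$, i.e., $V\subset V'$. By symmetry, $V=V'$.

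The first claim of (vi) is in Lemma~\ref{l.pi}, and it shows that $X=\ov U$ implies $V=P(U)$. Conversely, let $V=P(U)$. Then $\ov U\subset X$. For $c\in X$, we have $\ov B(c,R)\subset V=\nb^R(\ov U)$. Condition \eqref{gap} holds since $a<d_0$. So Lemma~\ref{l.open} and iii) in Lemma~\ref{l.par}, with $t=R$, give $c\in\ov U$.
\end{proof}

\section{Proofs of Propositions~\ref{pr.red} and \ref{pr.sharp}}\label{sec.last}
\begin{proof}[Proof of Proposition~\ref{pr.red}]
{\bf(i)} The clusters are relatively open and partition the compact set $D$. So there are finitely many of them, and each is compact. In a cluster $C$, take a finite $\rho$-net and join its points by finitely many chains with steps shorter than $2\rho$. This shows that $a(C)<\rho$. Different clusters are at least $2\rho$ apart.

Let $\rho=d_0+R$, and let $c+Rn$ be a point of a fence of $C$. Then $\dist(c,C)=\rho$, so $c$ is at a distance of at least $\rho$ from every other cluster. Hence $\delta(c+Rn)\ge d_0$.

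Now let $\rho=d_0\ge R$, let $K$ and $V$ be built for $C$, and let $z\in D\setminus C$. The disc $\ov B(z,d_0)$ is safe with respect to $C$, so it either misses $K$ or lies in $K$. In the second case, it lies in $V$ by Lemma~\ref{l.cont}. In both cases $B(z,d_0)$ misses $\partial V$.

{\bf(ii)} Let $a'>d_0$. The open $a'$-neighborhoods of the $a'$-clusters of $D'$ are disjoint and cover $\mathscr P$. Each cluster contains the whole boundary of one of the selected objects, so each of these neighborhoods meets $\mathscr P$. Since $\mathscr P$ is connected, there is only one cluster. Hence $a(D')\le d_0$.

Let $x\in\mathscr R$, and let $z$ be a nearest point of the objects. The segment $[x,z]$ meets $\mathscr P$ at a point $p$, and $z$ is also nearest to $p$. So $\|p-z\|=d_0$ and $z\in D'$. Together with the triangle inequality, this gives $\dist(x,D')=\dist(x,\mathscr P)+d_0$, as in \cite{CM}. Thus the set in question is the part of $Q(R)$ that lies in $\mathscr R$. It remains to note that $Q(R)$ misses $\mathscr P$.
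\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.sharp}]
Let $D=\{(-a,0),(a,0)\}$, $\rho=d_0+R$ and $r=\sqrt{\rho^2-a^2}$. Then $U=Q(R)$ is the exterior of two overlapping discs. Its corners $c_\pm=(0,\pm r)$ are both projections of the origin onto $\ov U$. So the reach bound $r$ cannot be increased.

The fence contains the two circular arcs $c_\pm+RN_{\ov U}(c_\pm)$, which are mirror images in the horizontal axis. The arc centered at $c_+$ has its ends at height $r(1-R/\rho)>0$ and its midpoint at height $r-R$. If \eqref{gap} fails, then $r-R\le0$. The two arcs then meet on the axis at a point interior to both, so the fence is not a Jordan curve.

Finally, let $D$ be a point and $R>d_0$. Every point of $K=\{\delta\ge d_0\}$ lies on a safe straight line. So (ii) in Theorem~\ref{th.tight} forces $V=K$. The boundary of this set is a circle of radius $d_0$, which is not an $R$-path.
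\end{proof}

\end{document}
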